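# Growth Rates of Turnpike Functions for Discounted Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turnpike function $N(\beta)$ of a finite Markov Decision Process (MDP) is the iteration from which on the Value Iteration Algorithm (VIA) with discount factor $\beta$ outputs only optimal policies. It can be unbounded only near finitely many points $\alpha\in(0,1]$. This paper determines the orders of growth it can have there. Let $H=1/|\beta-\alpha|$, and let $f\to\infty$ be built from arithmetic operations, exponentials, and logarithms. We prove that some MDP satisfies $N(\beta)\asymp f(H)$ if and only if $f(H)$ eventually exceeds a positive power of $\log H$ and is $O(\log H)$ for $\alpha<1$, or $O(H\log H)$ for $\alpha=1$. Thus the orders $\sqrt H$ and $(\log H)^{1/100}$ occur, but $\log\log H$ does not. Rational data exclude all orders below $\log H$. For deterministic MDPs we find $N$ up to an additive constant, and only the orders $\log H$, $H$, and $H\log H$ remain.

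**Keywords:** Markov Decision Process, Value Iteration, Turnpike Function, Discount Factor, Liouville Numbers

## 1 Introduction

This paper concerns the running time of the VIA on a fixed finite MDP as the discount factor varies. Shapiro [12] proved that, for each discount factor $\beta$, every decision rule generated by the VIA is optimal from some iteration $N(\beta)$ on. Equivalently, all rolling horizons of length at least $N(\beta)$ give optimal decisions.

Lewis and Paul [7] showed that $N$ can be unbounded near an irregular point, that is, a point where the set of optimal policies changes. Feinberg and He [2] extended this theory to arbitrary terminal rewards. They gave necessary conditions and sufficient conditions for boundedness near irregular points, proved boundedness near $0$, and gave an example of unboundedness near $1$. We ask the next question: *when a turnpike function tends to infinity at a point $\alpha$, what orders of growth can it have?*

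Put $H=1/|\beta-\alpha|$. For $\alpha=1$ this is the effective horizon. The contraction argument of [12, 14] gives $N=O(\log H)$ for $\alpha<1$ and $N=O(H\log H)$ for $\alpha=1$. Better upper bounds hold under mixing assumptions [5, 9], and families of hard MDPs appear in [3, 8]. These results do not describe the possible behaviors of a single MDP. The corresponding inverse problem for value functions was solved by Lehrer, Solan, and Solan [6], but we know of no such result for turnpike functions. The table summarizes our answer.

| MDPs | Orders at $\alpha\in(0,1)$ | Orders at $\alpha=1$ |
|---|---|---|
| arbitrary | exactly those between some $(\log H)^\delta$, $\delta>0$, and $\log H$ | exactly those between some $(\log H)^\delta$, $\delta>0$, and $H\log H$ |
| rational data | only $\log H$ | none below $\log H$; every $H^\theta$ with rational $\theta\in(0,1)$ occurs |
| deterministic | only $\log H$ | only $H$ and $H\log H$ |

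Section 2 contains definitions and known facts. Section 3 states the main result, Theorem 3.2. Section 4 proves its necessity part. The key step is Theorem 4.4, which excludes slow regular growth by an arithmetic argument that applies to arbitrary real data. Theorem 4.5 treats rational data.

Section 5 proves sufficiency. Proposition 5.4 makes the VIA execute an arbitrary infinite program, and Theorems 5.6 and 5.7 supply programs for all admissible rates. The simulation uses two known ideas: representing signed quantities as differences of values, as in Balaji et al. [1], and storing an infinite word in the digits of a real number, as in Siegelmann and Sontag [13].

Section 6 deals with deterministic MDPs, for which Theorem 6.2 gives a formula for $N$ on all of $(0,1)$. Section 7 contains examples. One of them shows that $N$ can tend to infinity arbitrarily slowly, so the exclusion of $\log\log H$ is not a consequence of any lower bound. Section 8 is the conclusion.

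## 2 Preliminary

An MDP has a finite state space $\mathbb X$ with $m$ states, finite nonempty action sets $A(x)$ with $q$ state-action pairs in total, transition probabilities $p(y|x,a)$, one-step rewards $r(x,a)$, and terminal rewards $s(x)$. These real numbers are its **data**. The MDP is **deterministic** if all transition probabilities are $0$ or $1$. For $\beta\in[0,1)$, let
$$T_\beta V(x)=\max_{a\in A(x)}\Big\{r(x,a)+\beta\sum_y p(y|x,a)V(y)\Big\}.$$
Set $V_{0,\beta}=s$ and $V_{n,\beta}=T_\beta V_{n-1,\beta}$, and let $V_\beta$ be the fixed point of $T_\beta$. Then $V_{n,\beta}(x)$ is the maximum over Markov policies $\pi$ of
$$v^\pi_{n,\beta}(x)=\mathbb E^\pi_x\Big[\sum_{t<n}\beta^tr(x_t,a_t)+\beta^ns(x_n)\Big];\tag{2.1}$$
see [11]. All policies in this paper are nonrandomized.

An action at $x$ is **$n$-horizon optimal** if it attains the maximum in $T_\beta V_{n-1,\beta}(x)$. It is **optimal** if it attains the maximum in $T_\beta V_\beta(x)$. Let $D_n(\beta)$ and $D(\beta)$ be the sets of decision rules composed of such actions. A horizon $n\ge1$ is **bad** if $D_n(\beta)\not\subset D(\beta)$. The **turnpike function** $N(\beta)$ is one plus the largest bad horizon, or $1$ if there is none.

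A point of $(0,1)$ is **irregular** if $D$ is not constant in any neighborhood of it. We use the maximum norm, and $R$ denotes a positive bound on the absolute values of all rewards.

**Proposition 2.1** ([2, Proposition 3.6(c), Lemma 4.1(b), Theorems 4.3 and 6.7(a)]).

*(a) There are finitely many irregular points. On each subinterval of $(0,1)$ without them, $D(\beta)$ is constant and $V_\beta$ is rational in $\beta$.*

*(b) $\|V_\beta-V_{n,\beta}\|\le 2R\beta^n/(1-\beta)$.*

*(c) $N$ is bounded near $0$ and near each point of $(0,1)$ that is not irregular.*

## 3 Classification of Growth Rates

Throughout the paper, $\alpha\in(0,1]$ is fixed and
$$H=1/|\beta-\alpha|,\qquad \sigma=\log H .$$
We write $\varphi\asymp\psi$ if $\varphi/\psi$ eventually stays between two positive constants.

An **L-function** is a real function defined for all large arguments by a finite formula made of the variable, real constants, arithmetic operations, $\exp$, and $\log$. By Hardy's theorem [4, Chapter III], every L-function is eventually monotone, so it has a limit in $[-\infty,\infty]$. Derivatives of L-functions are L-functions. Hence l'Hôpital's rule gives, for each L-function $\varphi$,
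$$\lim_{t\to\infty}\varphi'(t)=\lim_{t\to\infty}\varphi(t)/t.\tag{3.1}$$

**Definition 3.1.** A **growth rate** is an L-function $f$ that tends to $\infty$. Its **index** is
$$\gamma(f)=\lim_{H\to\infty}\frac{\log f(H)}{\log\log H}\in[0,\infty].$$

Thus $\gamma(f)>0$ means that $f(H)\ge(\log H)^\delta$ for some $\delta>0$ and all large $H$. The following theorem is the main result.

**Theorem 3.2.** *Let $f$ be a growth rate. There exists an MDP with $N(\beta)\asymp f(H)$ as $\beta\to\alpha$ if and only if both of the following conditions hold:*

*(a) $f(H)=O(\log H)$ if $\alpha<1$, and $f(H)=O(H\log H)$ if $\alpha=1$;*

*(b) $\gamma(f)>0$.*

*The conditions are necessary even if $N(\beta)\asymp f(H)$ is required on only one side of $\alpha$. When they hold, the MDP can be chosen with zero terminal rewards.*

Necessity follows from Lemma 4.1 and Theorem 4.4. Since $f(H)/\log H$ has a finite or infinite limit, sufficiency follows from Theorems 5.6 and 5.7.

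For a growth rate $f$, put $F(\sigma)=f(e^\sigma)$. This function is eventually analytic and strictly increasing, and $S$ denotes its inverse. Applying (3.1) to $\log F(e^t)$ shows that, if $\gamma(f)<1/b$, then
$$F(\sigma)\le\sigma^{1/b},\qquad F(\sigma')/F(\sigma)\le(\sigma'/\sigma)^{1/b}\qquad\text{for all large }\sigma\le\sigma'.\tag{3.2}$$

## 4 Necessary Conditions for Growth Rates

We start with the standard contraction bound, which gives condition (a) of Theorem 3.2.

**Lemma 4.1** (cp. [12, 14]). *As $\beta\to\alpha$, $N(\beta)=O(\log H)$ if $\alpha<1$, and $N(\beta)=O(H\log H)$ if $\alpha=1$.*

*Proof.* Consider one side of $\alpha$. By Proposition 2.1(a), the gap $V_\beta(x)-r(x,a)-\beta\sum_yp(y|x,a)V_\beta(y)$ of a nonoptimal action is a positive rational function near $\alpha$. So all these gaps eventually exceed $H^{-k}$ for some $k$. If $n$ is bad, then
$$H^{-k}\le2\beta\|V_\beta-V_{n-1,\beta}\|\le4R\beta^n/(1-\beta).$$
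Hence $n\le(1-\beta)^{-1}\log\big(4RH^k/(1-\beta)\big)$. ∎

Let $\xi\in\mathbb R^d$, where $d=(m+1)(q+1)$, list $\alpha$ and the data. A polynomial in $\mathbb Z[X_1,\dots,X_d]$ has **size at most** $t$ if its degree is at most $t$ and the absolute values of its coefficients sum to at most $2^t$. Size bounds add under multiplication.

Consider the finitely many polynomials $v^\pi_{j,\beta}(x)-v^{\pi'}_{j,\beta}(x)$ in $\beta$, with $j\le n$, that are not identically zero. Let $Z_n$ be the set of their roots in $(0,1)\setminus\{\alpha\}$. The next lemma relates changes of finite-horizon optimal actions to polynomials in the data.

**Lemma 4.2.** *(a) The sets $D_1,\dots,D_n$ are constant on each subinterval of $(0,1)\setminus(Z_n\cup\{\alpha\})$.*

*(b) There is a constant $C$ such that, for all $n\ge1$ and $\beta\in Z_n$, there are polynomials $P,Q$ of size at most $Cn$, nonzero at $\xi$, with*
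$$|\beta-\alpha|^n/n\le|P(\xi)/Q(\xi)|\le n|\beta-\alpha|.$$

*Proof.* (a) An action is $j$-horizon optimal at $x$ iff it starts a policy $\pi$ with $v^\pi_{j,\beta}(x)\ge v^{\pi'}_{j,\beta}(x)$ for all $\pi'$. The signs of all these differences are constant on the interval.

(b) Put $\eta=\beta-\alpha$, and write a polynomial responsible for $\beta\in Z_n$ as $\sum_{i=0}^nc_i\eta^i$. The term of (2.1) corresponding to time $t$ is $(\alpha+\eta)^t$ times a sum of $m^t$ monomials of degree $t+1$ in the data. So each $c_i$ is the value at $\xi$ of an integer polynomial of degree at most $2n+1$ whose coefficients have absolute sum at most $4(2m)^n$.

The terms $c_i\eta^i$ sum to zero and are not all zero. Hence the two largest in absolute value, with indices $i<j$, are nonzero, and their absolute ratio lies in $[1/n,n]$. Since $|\eta|<1$ and $1\le j-i\le n$, the ratio $c_i/c_j$ satisfies the required bounds. ∎

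The following lemma shows that such ratios cannot occupy many widely separated scales. Its proof uses the box principle, as in Siegel's lemma from transcendence theory; see [15].

**Lemma 4.3.** *Fix $C$, let $n$ be sufficiently large, and put $k=d+2$ and $E=n^{d+2}$. There are no nonzero numbers $u_i=P_i(\xi)/Q_i(\xi)$, $1\le i\le k$, with $P_i,Q_i$ of size at most $Cn$, such that*
$$|u_1|\le1/2,\qquad|u_{i+1}|\le|u_i|^E\quad(1\le i<k).\tag{4.1}$$

*Proof.* Suppose they exist. For $e\in\{0,\dots,E-1\}^k$, the polynomial $\prod_iP_i^{e_i}Q_i^{E-e_i}$ has size at most $t=CknE$. For each set of multi-indices $e$, form the sum of the corresponding polynomials. The number of possible sums is at most
$$(2E^k2^t+1)^{(t+1)^d}=2^{O((nE)^{d+1})}.$$
The number of sets is $2^{E^k}$, and $E^k=n(nE)^{d+1}$. So, for large $n$, two different sets have the same sum. Subtracting, evaluating at $\xi$, and dividing by $\prod_iQ_i(\xi)^E$, we get
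$$\sum_ea_eu_1^{e_1}\cdots u_k^{e_k}=0,\tag{4.2}$$
where the coefficients $a_e\in\{-1,0,1\}$ are not all zero.

Order the multi-indices by $\sum_ie_iE^{i-1}$. Passing to the next one raises some $e_i$ by one and changes $e_1,\dots,e_{i-1}$ from $E-1$ to $0$. This multiplies the absolute value of the monomial by $|u_i|\prod_{j<i}|u_j|^{1-E}$. By (4.1), this factor is nonincreasing in $i$, so it is at most $|u_1|\le1/2$. Thus the first nonzero term of (4.2) is larger in absolute value than all later terms together. This is a contradiction. ∎

A turnpike function that grows slowly and regularly would have jumps at too many scales. This gives condition (b) of Theorem 3.2 in a quantitative form.

**Theorem 4.4.** *If $f$ is a growth rate and $N(\beta)\asymp f(H)$ on one side of $\alpha$, then $\gamma(f)\ge(d+3)^{-2}$.*

*Proof.* Suppose not, and choose $b>(d+3)^2$ with $\gamma(f)<1/b$. Choose $K\geq1$ such that $F(\sigma)/K\le N(\beta)\le KF(\sigma)$ near $\alpha$ on the given side. Let $t$ be a large integer, and put $n=t^{d+3}$.

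**Step 1.** For $1\le i\le d+2$, let $\mathcal I_i$ be the interval of discount factors on that side with
$$S(t^i)\le\sigma\le S(2K^2t^i).$$
At one endpoint $N\le Kt^i$, and at the other $2Kt^i\le N\le2K^3t^i\le n$. These two values differ, while $D$ is constant on $\mathcal I_i$. So one of $D_1,\dots,D_n$ is not constant there. By Lemma 4.2(a), $\mathcal I_i$ contains a point $\beta_i\in Z_n$.

**Step 2.** Put $\sigma_i=\log(1/|\beta_i-\alpha|)$. By (3.2), for large $t$,
$$\sigma_1\ge t^b\ge n,\qquad\frac{\sigma_{i+1}}{\sigma_i}\ge\frac{S(t^{i+1})}{S(2K^2t^i)}\ge\Big(\frac t{2K^2}\Big)^b\ge4n^{d+3}.$$
Let $u_i$ be the ratio given by Lemma 4.2(b) for $\beta_i$. Since $\log n\le\sigma_i/2$,
$$\sigma_i/2\le\log(1/|u_i|)\le2n\sigma_i.$$
Hence $|u_1|\le1/2$, and
$$\log(1/|u_{i+1}|)\ge2n^{d+3}\sigma_i\ge n^{d+2}\log(1/|u_i|).$$
This contradicts Lemma 4.3. ∎

For rational data a stronger statement holds, and it needs no regularity assumption.

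**Theorem 4.5.** *Let all the data be rational. If $\limsup N(\beta)=\infty$ as $\beta\to\alpha$ from one side, then $\limsup N(\beta)/\log H>0$ from that side.*

*Proof.* By Proposition 2.1(c), $\alpha$ equals $1$ or is irregular. An irregular point is a root of a nonzero difference of infinite-horizon values of two stationary policies, and this difference is a rational function over $\mathbb Q$. Thus all coordinates of $\xi$ are algebraic.

Let $P$ have size at most $Cn$, with $P(\xi)\ne0$. All conjugates of $P(\xi)$ have modulus at most $e^{O(n)}$. Multiplication by a positive integer not exceeding $e^{O(n)}$ makes $P(\xi)$ an algebraic integer, whose norm has modulus at least $1$. This gives Liouville's inequality $\log|P(\xi)|=O(n)$. By Lemma 4.2(b), there is $c>0$ such that $|\beta-\alpha|>e^{-cn}$ for all $n\geq1$ and $\beta\in Z_n$.

Take $\beta_i\to\alpha$ on the given side with bad horizons $n_i\to\infty$. If $|\beta_i-\alpha|<e^{-cn_i}$, move $\beta_i$ away from $\alpha$ to the distance $e^{-cn_i}$. For large $i$, the horizon $n_i$ remains bad by Lemma 4.2(a) and Proposition 2.1(a). We still have $\beta_i\to\alpha$, and now $N(\beta_i)>n_i\ge c^{-1}\log(1/|\beta_i-\alpha|)$. ∎

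## 5 MDPs with Prescribed Growth Rates

It is convenient to allow terminal rewards $s_\beta(x)$ that are polynomials in $\beta$. The definition of $N(\beta)$ is unchanged. The first lemma shows that this does not enlarge the set of growth rates.

**Lemma 5.1.** *Let $\beta_0\in(0,1)$, and let an MDP with polynomial terminal rewards have turnpike function $N$. There are an integer $k$ and an MDP with zero terminal rewards whose turnpike function is $N+k$ on $[\beta_0,1)$. The construction preserves determinism and rationality of the data.*

*Proof.* Write $s_\beta(x)=\sum_{t<k}c_t(x)\beta^t$, and let $R$ bound all $|r(x,a)|$ and $|c_t(x)|$. Choose integers $M,M'$ with
$$M\beta_0^{k-1}>2kR,\qquad(M'-R)\beta_0^k>2kR+M.$$
Add an absorbing state with one-step reward $-M'$. At each old state $x$, add an *exit* action. It starts a deterministic path of $k$ steps, through new single-action states, to the absorbing state. The rewards along this path are $c_0(x),\dots,c_{k-2}(x),c_{k-1}(x)+M$. Set all terminal rewards to zero, and denote the new value functions by $V'$.

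For horizon $k$, exiting at once yields $s_\beta(x)+M\beta^{k-1}>kR$, while any other first action yields at most $kR$. So exit is $k$-horizon optimal, and $V'_{k,\beta}=s_\beta+M\beta^{k-1}$ on the old states.

For a horizon $k<n\le\infty$, exiting at once yields at most $kR+M-M'\sum_{k\le t<n}\beta^t$. Never exiting yields at least $-kR-R\sum_{k\le t<n}\beta^t$, which is larger. Therefore, on the old states, $V'_\beta=V_\beta$ and $V'_{k+n,\beta}=V_{n,\beta}+M\beta^{k-1+n}$ for all $n\geq0$.

Thus horizon $k$ is bad, and, for $n\ge1$, horizon $k+n$ is bad iff $n$ is bad for the original MDP. ∎

A **signal** is a sequence of functions
$$w_n(\beta)=V_{n,\beta}(x^+)-V_{n,\beta}(x^-),\qquad n\ge0,\quad\beta\in(0,1),$$
where $x^+,x^-$ are states of an MDP with zero one-step rewards and polynomial terminal rewards. The next lemma converts signals into turnpike functions. We set $\max\emptyset=0$.

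**Lemma 5.2.** *Let $(w_n)$ be a signal, and let $g$ be a polynomial that is positive on $(0,1)\setminus\{\alpha\}$. There is an MDP with zero terminal rewards such that*
$$N(\beta)=\max\{n:w_n(\beta)\ge g(\beta)\}+O(1)\qquad\text{as }\beta\to\alpha.$$

*Proof.* Add to the MDP defining the signal an absorbing state $o$ with zero rewards. Add a deterministic path from a new state $y$ to $o$ whose one-step rewards are the coefficients of $g$. Give the states of this path their infinite-horizon values as terminal rewards. Then $V_{n,\beta}(y)=g(\beta)$ for all $n$.

Finally, add a state with two zero-reward actions. The first leads to $x^-$ or $y$, and the second leads to $x^+$ or $o$, each with probability $1/2$. On the old states $V_\beta=0$, so for $\beta\ne\alpha$ the second action is the only nonoptimal action of the MDP. It is $(n+1)$-horizon optimal iff $w_n(\beta)\ge g(\beta)$. Apply Lemma 5.1 with $\beta_0=\alpha/2$. ∎

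A function on $\mathbb R^k$ is **piecewise linear** (PL) if it is obtained from linear forms by finitely many linear combinations, maxima, and minima. A map is PL if its coordinates are. Such maps are continuous and positively homogeneous. The following lemma shows that the VIA can iterate any PL map and can also sum its outputs.

**Lemma 5.3.** *Let $\Phi:\mathbb R^k\to\mathbb R^k$ be PL, and let $\lambda>0$ be sufficiently small, depending only on $\Phi$. Let $z(\beta)$ be a polynomial vector, let $g$ be a polynomial, and let $y_n$ be the first coordinate of $\Phi^n(z(\beta))$. Then*
$$(\beta\lambda)^ny_n\qquad\text{and}\qquad\beta^n\Big(g+\sum_{t<n}\lambda^{t+1}y_t\Big)$$
*are signals.*

*Proof.* Let $\mathcal G$ be the class of maxima of finitely many linear forms. It is closed under sums, maxima, and nonnegative multiples. The identity
$$\max\{G_1-G_2,\,G_3-G_4\}=\max\{G_1+G_4,\,G_3+G_2\}-(G_2+G_4)$$
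shows that each PL function is a difference of two members of $\mathcal G$. Taking for $G_0$ the sum of the subtracted functions, we can write the coordinates of $\Phi$ as $G_i-G_0$, where $G_0,\dots,G_k\in\mathcal G$.

Take states $0,\dots,k$. For $V\in\mathbb R^{k+1}$, let $\overline V$ be the mean of its coordinates and $\Delta V=(V(i)-V(0))_{i=1}^k$. For each linear form $\ell$ in the maximum defining $G_i$, consider the functional $V\mapsto\overline V+\lambda\ell(\Delta V)$. Its coefficients sum to $1$ and are positive for small $\lambda$. Use them as the transition probabilities of a zero-reward action at $i$. Then
$$T_\beta V(i)=\beta\big(\overline V+\lambda G_i(\Delta V)\big),\qquad\Delta T_\beta V=\beta\lambda\,\Phi(\Delta V).$$
With terminal rewards $(0,z(\beta))$, we get $\Delta V_{n,\beta}=(\beta\lambda)^n\Phi^n(z(\beta))$. States $1$ and $0$ give the first signal.

Build a second, disjoint copy with each $G_i(z)$ replaced by $G_i(z)+z_1$, and with $g(\beta)$ added to all terminal rewards. By induction, each of its $n$-horizon values exceeds the corresponding value of the first copy by the same number $w_n$, where
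$$w_0=g,\qquad w_{n+1}=\beta\big(w_n+\lambda(\beta\lambda)^ny_n\big).$$
This is the second signal. ∎

Fix finitely many PL maps $\Phi_1,\dots,\Phi_J$ of $\mathbb R^k$, called **instructions**. A **program** is an arbitrary sequence $j_0,j_1,\ldots$ of their indices. Its **output** $y_n$ on an input $z$ is the first coordinate of $z^{(n)}=\Phi_{j_{n-1}}\circ\dots\circ\Phi_{j_0}(z)$.

**Proposition 5.4.** *There are $\lambda>0$ and a positive integer $\nu$, depending only on the instructions, with the following property. For each program, each polynomial input with $\|z(\beta)\|\le1$ on $(0,1)$, and each polynomial $g$, the sequences*
$$(2^{-\nu}\beta)^ny_n\qquad\text{and}\qquad\beta^n\Big(g+\lambda\sum_{t<n}2^{-\nu t}y_t\Big)\tag{5.1}$$
*are signals.*

*Proof.* Choose a negative power $\kappa$ of $2$ with $\|\kappa\Phi_j(z)\|\le\|z\|$ for all $j$ and $z$. Put
$$B=2J+1,\qquad\omega_n=\sum_{t\ge0}2j_{n+t}B^{-t}\in[2j_n,2j_n+1].$$
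The PL function
$$\chi_j(\omega,u)=\max\big\{0,\min\{u,\ \omega-(2j-1)u,\ (2j+2)u-\omega\}\big\}$$
satisfies $\chi_j(\omega_n,1)=1$ for $j=j_n$, and $\chi_j(\omega_n,1)=0$ otherwise. With maxima and minima taken coordinatewise, define
$$\Phi(z,\omega,u)=\Big(\sum_j\max\big\{-\chi_j,\min\{\chi_j,\kappa\Phi_j(z)\}\big\},\ \ B\Big(\omega-\sum_j2j\chi_j\Big),\ \ u\Big).$$
This map does not depend on the program. If $\|z\|\le1$, then $\Phi(z,\omega_n,1)=(\kappa\Phi_{j_n}(z),\omega_{n+1},1)$. Hence
$$\Phi^n(z,\omega_0,1)=(\kappa^nz^{(n)},\omega_n,1).$$
Apply Lemma 5.3 with $\lambda$ a negative power of $2$, and define $\nu$ by $2^{-\nu}=\kappa\lambda$. ∎

Growth slower than $\log H$ requires positive outputs that decay faster than exponentially, at a prescribed rate. We obtain them as powers of the tails of several interleaved Liouville series.

Let $L_0<L_1<\cdots$ be positive integers, and let $K\ge1$ be an integer. Put
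$$\tau_i=\sum_{t\ge0}2^{-L_{i+tK}}\in[2^{-L_i},2^{1-L_i}].$$
We use the following $K+3$ linear instructions on vectors $(y,u,a,b)$:
$$\begin{aligned}\mathsf{Mult}_j&:\ (0,u,\tau_ja,a),\quad 0\le j<K,&\qquad\mathsf{Half}&:\ (0,u,a,b/2),\\ \mathsf{Sub}&:\ (0,u,a-b,b),&\mathsf{Out}&:\ (a,u,u,b).\end{aligned}$$
The input is $(0,1,1,0)$. The instruction $\mathsf{Out}$ outputs $a$ and resets it to $1$. All other instructions output $0$. Since $\mathsf{Half}$ does not change $a$, it can be used for padding.

For $i\ge K$, define a word $W_i$ as follows. Apply $\mathsf{Mult}_j$ with $j\equiv i\pmod K$, and then apply $\mathsf{Half}$ $L_{i-K}$ times. Insert $\mathsf{Sub}$ after the $L_l$-th halving for each $l<i$ with $l\equiv i\pmod K$. These subtractions remove the initial terms of the series $\tau_j$. Therefore
$$W_i\text{ multiplies }a\text{ by }\tau_i\text{ and has length at most }3L_{i-K}.\tag{5.2}$$

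**Lemma 5.5.** *For each $\delta>0$, one can choose $K$ and $(L_i)$ so that, for every large real $X$, some word of length $o(X^\delta)$ without $\mathsf{Out}$ multiplies $a$ by a number in $[2^{-2X},2^{-X/2}]$.*

*Proof.* Choose $\rho>1$ with $1-1/\rho<\delta/2$, and then $K$ with $\rho^{-K}<\delta/2$. Put $L_i=i+\lceil\exp(\rho^i)\rceil$. Then $L_{i+1}\sim L_i^\rho$ and $L_{i-K}\sim L_i^{\rho^{-K}}$.

Given $X$, take $i$ with $L_i\le X<L_{i+1}$, and repeat $W_i$ exactly $\lceil X/L_i\rceil$ times. Since $L_i/2\le\log_2(1/\tau_i)\le L_i$, the resulting multiplier lies in the stated interval. By (5.2), the length is at most
$$6XL_{i-K}/L_i=O\big(X^{1+\rho^{-K}-1/\rho}\big)=o(X^\delta).\qquad∎$$

**Theorem 5.6.** *Let $f$ be a growth rate with $\gamma(f)>0$ and $f(H)=O(\log H)$. For each $\alpha\in(0,1]$, some MDP with zero terminal rewards satisfies $N(\beta)\asymp f(H)$ as $\beta\to\alpha$.*

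*Proof.* Take $0<\delta<\gamma(f)$. The assumptions give
$$S(n)^\delta\le n=O(S(n))\qquad\text{for large }n.$$
Use the instructions from Lemma 5.5, and fix a large $l_0$. The first $2^{l_0}$ steps of the program are padding. For each $n=2^l$ with $l>l_0$, steps $n/2+1,\dots,n$ consist of the word from Lemma 5.5 for $X=S(n)$, then padding, and then $\mathsf{Out}$. The word fits because its length is $o(n)$.

Let $w_n$ be the first signal in (5.1). It vanishes unless $n=2^l$ with $l>l_0$. For such $n$ and for $\beta\in[\alpha/2,1)$,
$$c_1S(n)\le\log(1/w_n)=n\log(2^\nu/\beta)+\log(1/y_n)\le c_2S(n),$$
where $c_1,c_2$ are positive constants.

Take $g=(\beta-\alpha)^2=e^{-2\sigma}$. The inequality $w_n\ge g$ implies $n\le F(2\sigma/c_1)$. Conversely, it holds for all $n=2^l\le F(2\sigma/c_2)$ with $l>l_0$. So, for large $\sigma$,
$$\tfrac12F(2\sigma/c_2)\le\max\{n:w_n\ge g\}\le F(2\sigma/c_1).$$
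Since $\gamma(f)\le1$, both bounds are of order $F(\sigma)=f(H)$ by (3.2). Lemma 5.2 completes the proof. ∎

The number of states in this construction does not depend on $f$. By Theorem 4.4, the number of actions must therefore tend to infinity as $\gamma(f)\to0$.

For faster rates at $\alpha=1$, the VIA first computes a small surplus and then waits until discounting removes it.

**Theorem 5.7.** *Let $\alpha=1$, and let $f$ be a growth rate with $f(H)/\log H\to\infty$ and $f(H)=O(H\log H)$. Some MDP with zero terminal rewards satisfies $N(\beta)\asymp f(H)$ as $\beta\to1$.*

*Proof.* Put $\epsilon=1-\beta=e^{-\sigma}$, $\varphi(\sigma)=e^{-\sigma}F(\sigma)$, and $h(\epsilon)=e^{\varphi(\sigma)}-1$.

**Step 1.** Both $\varphi$ and $\log\varphi$ are $O(\sigma)$. By (3.1), $\varphi'$ and $\varphi'/\varphi$ are eventually bounded. Hence
$$\Big|\frac d{d\sigma}\log(e^\varphi-1)\Big|\le|\varphi'|+\frac{|\varphi'|}\varphi=O(1).$$
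Rounding $\log_2h(2^{-t})$ for large $t$, we obtain integers $e_0=0,e_1,e_2,\ldots$ and a constant $c$ such that $|e_{t+1}-e_t|\le c$ and
$$2^{e_t}\asymp h(\epsilon)\quad\text{uniformly for }2^{-t-1}\le\epsilon\le2^{-t+1},\text{ as }t\to\infty.\tag{5.3}$$

**Step 2.** For integers $|j|\le c$, take the instructions
$$\Phi_j(y,a,b)=\big(\max\{0,\min\{2b-a,\,2a-b\}\},\ 2^ja,\ 2^{j+1}b\big).$$
Run the program $j_t=e_{t+1}-e_t$ on the input $(0,1,\epsilon)$. After $t$ steps, $a=2^{e_t}$ and $b=2^{e_t+t}\epsilon$. Thus
$$y_{t+1}=2^{e_t}\Lambda(2^t\epsilon),\qquad\Lambda(x)=\max\{0,\min\{2x-1,\,2-x\}\}.$$
Let $2^{-l-1}<\epsilon\le2^{-l}$. Then $\Lambda(2^t\epsilon)=0$ unless $t\in\{l,l+1\}$, and these two values sum to $1$. By (5.3),
$$\Sigma(\epsilon):=\lambda\sum_{t\ge0}2^{-\nu t}y_t\asymp\epsilon^\nu h(\epsilon).$$

**Step 3.** Take $g=\epsilon^\nu$, and let $w_n$ be the second signal in (5.1). For $n\ge l+3$, we have $w_n=\beta^n(\epsilon^\nu+\Sigma(\epsilon))$. For these $n$, the inequality $w_n\ge g$ is equivalent to
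$$n\le n^*:=\frac{\log(1+\epsilon^{-\nu}\Sigma(\epsilon))}{\log(1/\beta)}.$$
Since $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$ and $x\ge0$,
$$n^*\asymp\epsilon^{-1}\log(1+h(\epsilon))=f(H).$$
Also $l=O(\log H)=o(f(H))$. So $\max\{n:w_n\ge g\}=\lfloor n^*\rfloor$ for small $\epsilon$, and Lemma 5.2 completes the proof. ∎

## 6 Turnpike Functions of Deterministic MDPs

In this section the MDP is deterministic and $\beta\in(0,1)$. We view state-action pairs as edges of a graph, fix a linear order on them, and write paths as words. Let $|\pi|$ be the length of a path $\pi$, and let $\rho(\pi)$ be its discounted sum of one-step rewards. A **loop** is a nonempty path that ends where it starts. Put
$$L=m!,\qquad B=(m+1)(L+m).$$
The following lemma is a discounted analogue of the path structure used by Papadimitriou and Tsitsiklis [10]. Its bounds do not depend on $\beta$.

**Lemma 6.1.** *For each state and each $n\ge2B$, some $n$-horizon optimal path from that state has the form $uc^jw$, where $c$ is a loop of length $L$ and $|u|,|w|\le B$.*

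*Proof.* Let $\pi$ be the lexicographically first optimal path.

**Step 1.** Suppose $\pi=ucvc'w$, where $c,c'$ are loops of equal length. Then $\pi_+=uccvw$ and $\pi_-=uvc'c'w$ have the same length and endpoints as $\pi$. With $\Delta=\rho(cv)-\rho(vc')$,
$$\rho(\pi_+)-\rho(\pi)=\beta^{|uc|}\Delta,\qquad\rho(\pi_-)-\rho(\pi)=-\beta^{|u|}\Delta.$$
Optimality forces $\Delta=0$, so all three paths are optimal. If the words $cv$ and $vc'$ differed, then $\pi_+$ or $\pi_-$ would precede $\pi$. Hence $cv=vc'$, and therefore $cvc'$ is a prefix of $ccc\cdots$.

**Step 2.** Split any $B$ consecutive edges of $\pi$ into $m+1$ blocks of length $L+m$. The first $m$ edges of each block contain a loop. Two of these loops have the same length, which divides $L$, and at least $L$ edges separate them. By Step 1, the $B$ edges contain a loop of length $L$.

Apply this to the first $B$ and the last $B$ edges. We get $\pi=ucvc'w'$ with $|c|=|c'|=L$ and $|u|,|w'|\le B-L$. By Step 1, $cvc'=c^jc''$ with $|c''|<L$. Take $w=c''w'$. ∎

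**Theorem 6.2.** *For each deterministic MDP there is a function $\Gamma:(0,1)\to[1,\infty)$, piecewise rational with finitely many pieces, such that*
$$\Big|N(\beta)-\frac{\log\Gamma(\beta)}{\log(1/\beta)}\Big|\le3B\qquad\text{for all }\beta\in(0,1).$$

*Proof.* **Step 1.** A *pattern* is a triple $\tau=(u,c,w)$ such that $ucw$ is a path, $c$ is a loop of length $L$, $|u|\le B+1$, and $|w|\le B$. Group the patterns into *classes* by the initial state $x$ and the residue of $|u|+|w|$ modulo $L$.

Put $n_0=2B+L+1$. For each $n\ge n_0$ with this residue, $\tau$ defines a path $\tau_n=uc^jw$ of length $n$, where $j\ge1$. If $y$ is its final state, its total reward is $U_\tau+\beta^nW_\tau$, where
$$U_\tau=\rho(u)+\frac{\beta^{|u|}\rho(c)}{1-\beta^L},\qquad W_\tau=\beta^{-|w|}\Big(\rho(w)-\frac{\rho(c)}{1-\beta^L}\Big)+s(y).$$
The number $U_\tau$ is the reward of the infinite path $uccc\cdots$. So $U_\tau\le V_\beta(x)$, with equality iff all actions of $uc$ are optimal. In that case call $\tau$ *tight*. Following an optimal stationary policy shows that every class contains a tight pattern.

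For a pattern $\tau$ that is not tight, let $W^*$ be the largest $W_{\tau'}$ over tight patterns $\tau'$ in its class, and put
$$\Gamma_\tau=\frac{W_\tau-W^*}{V_\beta(x)-U_\tau}.$$
Then $\tau_n$ is at least as good as all paths $\tau'_n$ with tight $\tau'$ in its class iff $\beta^n\Gamma_\tau\ge1$. Let $\Gamma$ be the maximum of $1$ and all $\Gamma_\tau$. It is piecewise rational, because it is obtained by finitely many comparisons of rational functions. Put $n^*=\log\Gamma/\log(1/\beta)$.

**Step 2.** Let $n\ge n_0$ be bad. Take a nonoptimal action that is $n$-horizon optimal, and continue with the path from Lemma 6.1 for horizon $n-1$. This gives an optimal path $\tau_n$ whose pattern is not tight. So $\beta^n\Gamma\ge1$, that is, $n\le n^*$. Hence
$$N(\beta)\le\max\{n_0,n^*+1\}\le n^*+3B.$$

**Step 3.** If $n^*<n_0+L$, then $N(\beta)\ge1\ge n^*-3B$. Otherwise, choose $\tau$ with $\Gamma_\tau=\Gamma$, and choose $n\in(n^*-L,n^*]$ with its residue. By Lemma 6.1, some pattern in the class of $\tau$ gives an optimal path of length $n$. If that pattern is tight, then $\tau_n$ is optimal too.

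In either case, some optimal path uses a nonoptimal action among its first $B+L+1$ edges. Thus some horizon not smaller than $n-B-L$ is bad, and $N(\beta)\ge n^*-3B$. ∎

**Corollary 6.3.** *Let the MDP be deterministic.*

*(a) On each side of $\alpha\in(0,1)$, there is an integer $k\ge0$ such that $N(\beta)=k\log H/\log(1/\alpha)+O(1)$.*

*(b) As $\beta\to1$, either $N$ is bounded, or $N(\beta)\sim cH$ for some $c>0$, or $N(\beta)\sim kH\log H$ for some integer $k\ge1$.*

*Proof.* On each side of $\alpha$, $\Gamma=CH^k(1+O(1/H))$ for some $C>0$ and some integer $k$. Since $\Gamma\ge1$, we have $k\ge0$, and $C\ge1$ if $k=0$. For (a), use $1/\log(1/\beta)=1/\log(1/\alpha)+O(1/H)$. For (b), use $1/\log(1/\beta)\sim H$. The three alternatives correspond to $k=0$ with $C=1$, to $k=0$ with $C>1$, and to $k\ge1$. ∎

## 7 Examples

**Example 7.1. With rational data, $N(\beta)\asymp(1-\beta)^{-\theta}$ is possible for every rational $\theta\in(0,1)$.** Write $\theta=1-a/b$ with integers $0<a<b$, and put $\epsilon=1-\beta$. Consider five states with zero one-step rewards.

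| State | Transitions | Terminal reward |
|---|---|---|
| $o$ | absorbing | $0$ |
| $x^-$ | absorbing | $-\epsilon$ |
| $x^1$ | stays with probability $2^{-a}$, otherwise moves to $o$ | $2\epsilon$ |
| $x^2$ | stays with probability $2^{-a-b}$, otherwise moves to $o$ | $-2$ |
| $x^+$ | one action stays; the other moves to $x^1$ or $x^2$ with probability $1/2$ each | $0$ |

The signal is
$$w_n=\beta^n\Big(\epsilon+\max\Big\{0,\ \max_{t<n}2^{-at}(\epsilon-2^{-bt})\Big\}\Big).$$
A term of the inner maximum is positive only if $2^{-bt}<\epsilon$, and then it is at most $\epsilon^{1+a/b}$. It has this order at the first $t$ with $2^{-bt}\le\epsilon/2$, and this $t$ is $O(\log H)$. So the last $n$ with $w_n\ge\epsilon$ has order $\epsilon^{a/b-1}=H^\theta$. Apply Lemma 5.2 with $g=\epsilon$; its construction keeps the data rational.

**Example 7.2. A turnpike function can tend to infinity arbitrarily slowly.** Let $\psi$ be any nondecreasing function that tends to infinity. Use the instructions preceding Lemma 5.5 with $K=1$. Put $L_0=1$ and $n_i=5L_{i-1}$, and choose $L_i\ge5L_{i-1}$ recursively so that
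$$\psi\big(2^{(L_i-1)/2}\big)\ge2n_i.$$
By (5.2), some program outputs $\tau_i$ at time $n_i$ for each $i\ge1$, and outputs $0$ at all other times. Apply Lemma 5.2 to the first signal in (5.1) with $g=(\beta-\alpha)^2$.

For each $i$, we have $w_{n_i}\ge g$ near $\alpha$. Hence $N(\beta)\to\infty$. On the other hand, $w_{n_i}\ge g$ implies $H^2\ge2^{L_i-1}$, and therefore $n_i\le\psi(H)/2$. So $N(\beta)\le\psi(H)$ near $\alpha$.

In particular, a turnpike function can tend to infinity while staying below $\log\log H$, although by Theorem 4.4 it cannot have that order.

**Example 7.3. Deterministic MDPs attain all three orders in Corollary 6.3.** Let a state have two zero-reward actions. One leads to the path with value $g=(\beta-\alpha)^2$ from the proof of Lemma 5.2. The other leads to an absorbing state with zero one-step reward and polynomial terminal reward $w$. Horizon $n+1$ is bad iff $\beta^nw\ge g$.

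The choice $w=1$ gives the order $\log H$ for $\alpha<1$ and $H\log H$ for $\alpha=1$. The choice $w=2g$ gives the order $H$ for $\alpha=1$. Lemma 5.1 removes the terminal rewards.

## 8 Conclusion

Theorem 3.2 lists all orders of growth in Hardy's scale that a turnpike function can have. There are two restrictions. The upper one comes from contraction, and the lower one comes from the fact that a finite MDP has only finitely many real parameters. Orders below $\log H$ require irrational data, and orders other than $\log H$, $H$, and $H\log H$ require random transitions.

Two questions remain. The bound $(d+3)^{-2}$ in Theorem 4.4 has not been optimized, and the smallest index possible for given $m$ and $q$ is unknown. Also, our constructions use many actions that are optimal simultaneously. We do not know which growth rates remain if the optimal policy is unique for all $\beta\ne\alpha$ near $\alpha$.
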